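# Gibbs-type priors that agree on every sample without ties

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Gibbs-type prior is specified by a prior guess, a type $\sigma<1$ and a mixing measure. On samples without ties, the only ones that a diffuse distribution generates, its marginal likelihood and predictive distribution depend only on the prior guess and on the probabilities that the first $n$ observations are distinct. We ask whether these quantities determine $\sigma$, and call two priors *twins* if they share them for every $n$. We prove that every Gibbs-type prior has exactly one twin of each smaller type. In particular, on all samples without ties, the predictions of the Dirichlet and two-parameter Poisson–Dirichlet processes are reproduced exactly by mixtures of finite symmetric Dirichlet distributions. The classes of prediction rules available on such samples form a chain that decreases strictly in $\sigma$, and we identify both of its ends. For $\sigma\ge0$, a moment condition on the mixing measure excludes twins of larger type. For the two-parameter process with $0<\sigma<1$ this yields a dichotomy: there are twins of every type if $\theta\le\sigma/(1-\sigma)$, and none of type larger than $\sigma$ otherwise.

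*Key words and phrases:* Bayesian consistency, Bernstein functions, birthday problem, Gibbs-type priors, Kendall's identity, species sampling.

## 1 Introduction

In this paper we study how much of a Gibbs-type prior is revealed by its predictions on data from a diffuse distribution. These priors, introduced by Gnedin and Pitman (2005), are classified by a parameter $\sigma<1$, their *type*. Apart from the degenerate one-atom case, they select distributions with finitely many atoms if $\sigma<0$ and with infinitely many if $\sigma\ge0$.

We first fix the framework. Let $P^*$ be a diffuse probability measure on a Polish space. A *species sampling prior* with prior guess $P^*$ is the law of $\tilde p=\sum_i\tilde p_i\delta_{Y_i}$, where the weights sum to one and the $Y_i$ are i.i.d. from $P^*$ and independent of the weights. Given $\tilde p$, the observations $X_1,X_2,\dots$ are i.i.d. from $\tilde p$. Set
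$$u_n=\mathrm P(X_1,\dots,X_n\text{ are distinct}).$$
On the set of samples without ties, the marginal law of $(X_1,\dots,X_n)$ is $u_n(P^*)^{\otimes n}$. If $u_n>0$, the predictive distribution given such a sample is, by symmetry,
$$\alpha_nP^*+(1-\alpha_n)P_n,\qquad \alpha_n=u_{n+1}/u_n,\tag{1}$$
where $P_n$ is the empirical measure. We call two species sampling priors **twins** if they have the same $P^*$ and the same sequence $(u_n)_{n\ge1}$. If all $u_n$ are positive and the data are i.i.d. from a diffuse $P_0$, twins make identical predictions at every sample size, and their Bayes factor is always one.

The weights $\alpha_n$ govern the consistency of Gibbs-type priors at a diffuse $P_0$. For the two-parameter Poisson–Dirichlet process with $\sigma\ge0$ one has $\alpha_n\to\sigma$, which leads to inconsistency when $\sigma>0$ (James, 2008; Jang, Lee and Lee, 2010). De Blasi, Lijoi and Prünster (2013) showed that if $\alpha_n\to\alpha$, the posterior concentrates at $\alpha P^*+(1-\alpha)P_0$. They also gave three priors of type $-1$ for which, respectively, $\alpha=0$, $\alpha\in(0,1)$ and $\alpha=1$. Thus priors with finitely many atoms can imitate, in the limit, priors with infinitely many. One may ask whether the imitation can be exact, and more generally which sequences $(\alpha_n)$ are compatible with which types.

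An example shows what is possible. The two-parameter process with $\sigma=1/2$ and $\theta=1$ has $\alpha_n=(n+2)/(2n+2)$. Now draw a number $K$ of atoms from
$$\pi(K)=\frac1{27}\,\frac{(3/2)_{K-1}}{(K-1)!}\Big(\frac89\Big)^{K-1},\qquad K\ge1,\tag{2}$$
where $(c)_m$ is the rising factorial, and draw the weights uniformly from the simplex. This prior has type $-1$, and it has the same $\alpha_n$ for every $n$.

Our main result, Theorem 1, shows that the example reflects a general rule: every Gibbs-type prior has a unique twin of every smaller type. Theorem 2 describes the two ends of the resulting chain. Theorem 3 gives an obstruction to raising the type, and settles which types are possible for twins of every two-parameter process. Twins of finite type have the same point-mass posterior limits at diffuse distributions, although their posterior variances may differ by any constant factor (Corollary 1 and Section 4.1).

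The closest earlier work is Gnedin and Pitman (2005), whose description of the extreme priors of each type we use throughout. Their moment problem concerns the probabilities that all observations coincide, within one fixed type. We use the probabilities that all are distinct, and compare different types. For deterministic weights, $(u_n)$ is the subject of the birthday problem (Camarri and Pitman, 2000). Theorem 2(i) is a probabilistic form of a lemma of Bollobás (1976) on elementary symmetric polynomials. Mena et al. (2026) compare species sampling priors calibrated to have the same $u_2$. Our use of Kendall's identity follows Burridge et al. (2014), who derived from it Laplace transforms closely related to those in Proposition 1. We are not aware of earlier results that match the whole sequence $(u_n)$ across types.

The paper is organized as follows. Section 2 reviews Gibbs-type priors and gives a transform identity for the time of the first tie. Section 3 contains the general results and Section 4 some explicit twins. Section 5 concludes, and supporting calculations are in the Appendix.

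## 2 Gibbs-type priors and the time of the first tie

A species sampling prior is of Gibbs type $\sigma\in(-\infty,1)$ if each partition of $n$ observations into $k$ classes of sizes $n_1,\dots,n_k$ has probability $V_{n,k}\prod_i(1-\sigma)_{n_i-1}$. The weights are nonnegative and satisfy
$$V_{1,1}=1,\qquad V_{n,k}=(n-\sigma k)V_{n+1,k}+V_{n+1,k+1}.\tag{3}$$
We also allow $\sigma=-\infty$, for which the probability is $V_{n,k}$ and the coefficient $n-\sigma k$ is replaced by $k$. In all cases $u_n=V_{n,n}$. Throughout we write
$$\beta=1-\sigma,\qquad b=1/\beta,$$
with $b=0$ when $\sigma=-\infty$.

By Gnedin and Pitman (2005, Theorem 12), every nonnegative solution of (3) is a unique mixture of extreme solutions. One of these makes all observations distinct. Its weight is $\lim_nV_{n,n}$, which is zero for a discrete prior. The others correspond to the one-atom prior and to the following priors.

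(a) For $\sigma=-\infty$: $K$ equal weights, $K\in\mathbb N$.

(b) For $\sigma=-a<0$: $K$ symmetric Dirichlet weights with parameter $a$. We index this prior by $x=Ka$.

(c) For $\sigma=0$: the Dirichlet process with total mass $x>0$.

(d) For $0<\sigma<1$: the stable Poisson–Kingman model conditioned on its total mass $T=t$. If $f$ is the density with Laplace transform $e^{-\lambda^\sigma}$, its weights are (Pitman, 2003)
$$V_{n,k}=\frac{\sigma^kt^{-n}}{\Gamma(n-k\sigma)f(t)}\int_0^ty^{n-k\sigma-1}f(t-y)\,dy.\tag{4}$$
We index this prior by $x=(\sigma t^{-\sigma})^b$.

The one-atom prior is $K=1$ in (a) and (b), and is given the index $x=0$ in (c) and (d). The mixing measure is denoted by $\pi$.

Cases (c) and (d) can be written together. Let $(Z_x)_{x\ge0}$ be the subordinator with Laplace exponent $\psi(\lambda)=\{(1+\lambda)^\sigma-1\}/\sigma$, read as $\log(1+\lambda)$ if $\sigma=0$, and let $g_x$ be the density of $Z_x$. As checked in Appendix A.1, the extreme weights for $x>0$ are
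$$V^x_{n,k}=\frac{x^{k-n}}{\Gamma(n-k\sigma)\,g_x(x)}\int_0^xy^{n-k\sigma-1}e^{-y}g_x(x-y)\,dy.\tag{5}$$

It is convenient to replace $(u_n)$ by $r_m=u_m-u_{m+1}$, the probability that exactly $m$ observations precede the first repetition. Since $u_n\to0$, the sequence $r=(r_m)_{m\ge1}$ is a probability distribution, which we call the *first-tie law*. Let $\mathcal R_\sigma$ be the set of first-tie laws of priors of type $\sigma$. For any sequence $r$ and $j,k\ge1$ define
$$U^\sigma_{1,k}(r)=\frac{r_k}{k},\qquad U^\sigma_{j+1,k}(r)=\frac{U^\sigma_{j,k}(r)-U^\sigma_{j,k+1}(r)}{k+jb}.\tag{6}$$
Each $U^\sigma_{j,k}$ is a finite linear combination of the $r_m$, with coefficients continuous in $b\in[0,\infty)$.

**Lemma 1.** *Let $\sigma\in[-\infty,1)$. A probability distribution $r$ on $\mathbb N$ belongs to $\mathcal R_\sigma$ if and only if $U^\sigma_{j,k}(r)\ge0$ for all $j,k\ge1$. In that case it is the first-tie law of exactly one prior of type $\sigma$ with a given prior guess.*

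*Proof.* Since $k+j-\sigma k=\beta(k+jb)$, recursion (3) has exactly one real solution with diagonal $V_{k,k}=\sum_{m\ge k}r_m$. It is $V_{k+j,k}=b^jU^\sigma_{j,k}(r)$ for finite $\sigma$, and $V_{k+j,k}=U^{-\infty}_{j,k}(r)$ otherwise. If this solution is nonnegative, it defines a discrete prior because $V_{k,k}\to0$. The weights and $P^*$ determine the prior. □

So there is always a unique candidate twin of each type, and the question is whether its weights are nonnegative. The recursion (6) involves repeated differences, and we shall control their signs through a transform.

For finite $\sigma$, let $r^x$ be the first-tie law of the extreme prior with index $x$. For $v,h\in(0,1)$ define
$$\rho_\sigma(v)=\begin{cases}\dfrac1{v(v-\sigma)},&\sigma\le0,\\[2mm] b\,v^{-1-b},&0\le\sigma<1,\end{cases}\qquad w_\sigma(h)=\int_h^1(1-v)\rho_\sigma(v)\,dv.$$
The two definitions agree at $\sigma=0$. The function $w_\sigma$ is a decreasing bijection from $(0,1)$ to $(0,\infty)$, and we denote its inverse by $h_\sigma$. Define also a measure $G_\sigma$ on $(0,\infty)$. For $\sigma\ge0$ let $G_\sigma(dx)=g_x(x)\,dx$. For $\sigma=-a<0$ let $G_\sigma$ put mass $A_K\zeta(1)^K$ at $Ka$, $K\in\mathbb N$, where
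$$A_K=\frac{(Ka)_K}{K!\,a^K},\qquad \zeta(h)=h\,(1+h/a)^{-(a+1)}.$$

**Proposition 1.** *For every $\sigma\in(-\infty,1)$, $m\ge1$ and $h\in(0,1)$,*
$$\int e^{-xw_\sigma(h)}\,r^x_m\,G_\sigma(dx)=h^m.\tag{7}$$

The proof is given in the Appendix. Identity (7) says that $r^x_m\,G_\sigma(dx)$ is the $m$-fold convolution of one probability distribution, whose renewal measure is $G_\sigma$. Under an extreme prior, therefore, the number of observations before the first tie is distributed as the number of steps of a renewal process conditioned to hit $x$. The type affects only the distribution of the steps.

## 3 Twins of Gibbs-type priors

We can now compare different types.

**Theorem 1.** *If $-\infty\le\tau<\sigma<1$, every Gibbs-type prior of type $\sigma$ has exactly one twin of type $\tau$. Equivalently, $\mathcal R_\sigma\subset\mathcal R_\tau$.*

No condition is imposed on the mixing measure. Taking $\tau<0$ shows that every prediction rule (1) of a Gibbs-type prior with infinitely many atoms also belongs to a prior with almost surely finitely many.

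The proof shows that one renewal process is obtained from the other by subordination. We use three standard facts (Schilling, Song and Vondraček, 2012). A function on $(0,\infty)$ is completely monotone if and only if it is the Laplace transform of a positive measure on $[0,\infty)$. Laplace transforms determine measures. If $F$ is completely monotone and $B>0$ has a completely monotone derivative, then $F\circ B$ is completely monotone.

*Proof of Theorem 1.* For a real polynomial $q(h)=\sum_{m\ge1}c_mh^m$, put $\langle q,r\rangle=\sum_mc_mr_m$. We first show that, for every finite $\sigma$,
$$\langle q,r\rangle\ge0\text{ for all }r\in\mathcal R_\sigma\quad\Longleftrightarrow\quad q\circ h_\sigma\text{ is completely monotone}.\tag{8}$$
By (7), $q\circ h_\sigma$ is the Laplace transform of the signed measure $\langle q,r^x\rangle G_\sigma(dx)$. This gives the forward implication. Conversely, if $q\circ h_\sigma$ is completely monotone, then $\langle q,r^x\rangle\ge0$ for $G_\sigma$-almost every $x$. For $\sigma<0$ this covers all extreme priors. For $\sigma\ge0$ it covers all $x>0$, because $g_x(x)>0$ and $r^x_m$ is continuous in $x$. Finally, $q\ge0$ on $(0,1)$ gives $\langle q,r^0\rangle=c_1\ge0$. Mixing over $x$ proves (8).

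Next suppose that $\tau$ is finite, and set $B=w_\tau\circ h_\sigma$. Writing $h=h_\sigma(w)$, we have
$$-\frac{dh}{dw}=\frac1{(1-h)\rho_\sigma(h)},\qquad B'(w)=\frac{\rho_\tau(h)}{\rho_\sigma(h)}.$$
We show that $B'$ is completely monotone in two cases.

Suppose first that $0\le\tau<\sigma$, and let $b'=1/(1-\tau)<b$. Then $B'=(b'/b)h^{b-b'}$. Consider the functions $h^sF(h)$, where $s\ge0$ and $F$ is a power series with nonnegative coefficients that converges on $(0,1)$. This class is preserved by $-d/dw$, since
$$-\frac d{dw}\{h^sF(h)\}=h^{s+b}\,\frac{sF(h)+hF'(h)}{b(1-h)}.$$
Its members are nonnegative, and hence completely monotone in $w$. The function $B'$ is one of them.

Suppose next that $\tau=-a'<\sigma=-a\le0$. Put $y=h/(a'+h)$, which ranges over $(0,1/(1+a'))$. Then
$$B'=\frac{a+h}{a'+h}=\frac{a+(a'-a)y}{a'},$$
$$-\frac{dy}{dw}=\frac{a'}{(a'+h)^2}\,\frac{h(a+h)}{1-h}=y\,\{a+(a'-a)y\}\Big\{1+\frac{a'y}{1-(1+a')y}\Big\}.$$
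As $a'>a$, both expressions are power series in $y$ with nonnegative coefficients, convergent on the range of $y$. By the second identity, $-d/dw$ preserves the class of such series. So $B'$ is again completely monotone.

In either case, fix $j,k$ and let $q$ be the polynomial with $\langle q,r\rangle=U^\tau_{j,k}(r)$. By Lemma 1 and (8), $q\circ h_\tau$ is completely monotone. Hence so is $q\circ h_\sigma=(q\circ h_\tau)\circ B$. By (8), $U^\tau_{j,k}\ge0$ on $\mathcal R_\sigma$, and Lemma 1 gives $\mathcal R_\sigma\subset\mathcal R_\tau$.

The case $-\infty<\tau<0<\sigma$ follows by passing through type $0$. The case $\tau=-\infty$ follows by letting $\tau\to-\infty$ in $U^\tau_{j,k}(r)\ge0$. Uniqueness is part of Lemma 1. □

Twins have the same posterior mean on samples without ties, but not the same posterior. The difference between their posterior variances can be computed exactly. We write $p(\varphi)=\int\varphi\,dp$.

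**Corollary 1.** *Let $Q$ and $Q'$ be twins of finite types $\sigma$ and $\tau$, with $u_n>0$ for all $n$. Given $n$ distinct observations, for every bounded measurable $\varphi$,*
$$\mathrm{Var}_Q[\tilde p(\varphi)\mid X_{1:n}]-\mathrm{Var}_{Q'}[\tilde p(\varphi)\mid X_{1:n}]=\omega_n\,s_n^2\Big\{\frac1{1+n(1-\sigma)}-\frac1{1+n(1-\tau)}\Big\},\tag{9}$$
*where $s_n^2=P_n(\varphi^2)-P_n(\varphi)^2$ and*
$$\omega_n=1-\alpha_n-\frac n{n+1}\,\alpha_n(1-\alpha_{n+1})\in[0,1].$$
*Consequently, along any sequence of distinct observations, the posterior of $Q$ converges weakly to a point mass at some $P'$ if and only if the posterior of $Q'$ does.*

The proof is in Appendix A.2. It follows that, for every $\sigma\ge0$, any consistency or point-mass inconsistency that a prior of type $\sigma$ exhibits at a diffuse $P_0$ is also exhibited by a prior of any given negative type.

**Remark 1.** Twins also have the same marginal likelihood on samples with exactly one repetition, since each partition with one pair and $k-1$ singletons has probability $r_k/k$. Two repetitions suffice to separate the types. A partition with one triple and a partition with two pairs, with the same $n$ and $k$, have probabilities in the ratio $(2-\sigma)/(1-\sigma)$ whenever these are positive. □

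We turn to the ends of the chain. Let $\mathcal R_1=\bigcap_{\sigma<1}\mathcal R_\sigma$.

**Theorem 2.**

(i) *Every species sampling prior has exactly one twin of type $-\infty$.*

(ii) *A probability distribution $r$ belongs to $\mathcal R_1$ if and only if, for some probability measure $\mu$ on $[0,1)$,*
$$r_m=\int m(1-h)^2h^{m-1}\,\mu(dh),\qquad m\ge1.\tag{10}$$

(iii) *If (10) holds, the prior of finite type $\sigma$ with first-tie law $r$ gives weight $\mu(\{0\})$ to the one-atom prior, and the rest of its mixing measure is*
$$x\,G_\sigma(dx)\int_{(0,1)}(1-h)^3\rho_\sigma(h)\,e^{-xw_\sigma(h)}\,\mu(dh).\tag{11}$$

Part (i) and Lemma 1 characterize the rules (1) that can come from any species sampling prior: they are those for which (6) is nonnegative with $b=0$. The integrand in (10) is itself a familiar law. The two-parameter process with $0<\sigma<1$ and $\theta>-\sigma$ has $\alpha_n=(\theta+n\sigma)/(\theta+n)$, and therefore
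$$\frac{r_m}m=\frac{1-\sigma}{1+\theta}\,\sigma^{m-1}\,\frac{(1+\theta/\sigma)_{m-1}}{(2+\theta)_{m-1}}.\tag{12}$$
For $\sigma=h$ and $\theta=h/(1-h)$ this reduces to $(1-h)^2h^{m-1}$. So the priors with twins of every type are exactly the twins of mixtures of two-parameter processes lying on the curve $\theta=\sigma/(1-\sigma)$, with the one-atom prior included at $\sigma=0$.

*Proof of Theorem 2.* (i) We follow the argument of Bollobás (1976). For deterministic weights $p$ one has $u_n=n!\,e_n(p)$, where $e_n$ is the elementary symmetric function. Hence $L(p)=U^{-\infty}_{j,k}(r)$ is a finite linear combination of the $e_n(p)$.

On the simplex of vectors with $N$ coordinates, choose a minimizer of $L$ with as few nonzero coordinates as possible. Suppose two of its nonzero coordinates, say $p_1$ and $p_2$, differ. If $p_1+p_2$ and the other coordinates are held fixed, $L$ is an affine function of $p_1p_2$. It is minimized at an interior point of the range of $p_1p_2$, so it is constant. Merging the two coordinates then gives a minimizer with fewer nonzero coordinates, a contradiction.

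The nonzero coordinates of the minimizer are thus equal, and $L\ge0$ there by Lemma 1. Truncating and renormalizing extends $L\ge0$ to infinite weight vectors, and averaging extends it to random ones. Lemma 1 gives the claim.

(ii) Let $c_k=r_k/k$ and $(\Delta c)_k=c_k-c_{k+1}$. Induction in (6) shows that
$$(j-1)!\,b^{j-1}U^\sigma_{j,k}(r)\to(\Delta^{j-1}c)_k\qquad\text{as }\sigma\uparrow1.$$
So $r\in\mathcal R_1$ implies that $c$ is a completely monotone sequence. Conversely, complete monotonicity is preserved by $\Delta$ and by multiplication by the completely monotone sequence $k\mapsto1/(k+jb)$. It therefore makes every $U^\sigma_{j,k}(r)$ nonnegative.

By Hausdorff's theorem, $c$ is completely monotone if and only if $c_k=\int_{[0,1]}h^{k-1}\nu(dh)$ for a finite measure $\nu$. The condition $\sum_kkc_k=1$ says that $\nu(\{1\})=0$ and that $\mu(dh)=(1-h)^{-2}\nu(dh)$ is a probability measure.

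(iii) Differentiating (7) in $h$ and multiplying by $(1-h)^2$ gives
$$(1-h)^3\rho_\sigma(h)\int x\,e^{-xw_\sigma(h)}\,r^x_m\,G_\sigma(dx)=m(1-h)^2h^{m-1}.$$
Integrate with respect to $\mu$ over $(0,1)$. Summing over $m$ shows that (11) has total mass $1-\mu(\{0\})$. □

Define the *maximal type* of a species sampling prior by
$$\sigma^*=\sup\{\sigma\in[-\infty,1):r\in\mathcal R_\sigma\}.$$
By Theorems 1 and 2(i) and the continuity of (6), the prior has a twin of type $\tau<1$ if and only if $\tau\le\sigma^*$. The next result determines $\sigma^*$ for the most common priors.

**Theorem 3.**

(i) *A Gibbs-type prior of type $\sigma\in[0,1)$ has $\sigma^*=\sigma$ if*
$$\int x^{\sigma-2}\,\pi(dx)<\infty.\tag{13}$$

(ii) *The two-parameter Poisson–Dirichlet process with $0<\sigma<1$ has*
$$\sigma^*=\begin{cases}1,&-\sigma<\theta\le\sigma/(1-\sigma),\\ \sigma,&\theta>\sigma/(1-\sigma).\end{cases}$$

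(iii) *Every extreme prior of finite type $\sigma$, other than the one-atom prior, has $\sigma^*=\sigma$. In particular, all the inclusions in Theorem 1 are strict.*

For a mixture of Dirichlet processes, (13) asks that the total mass have a finite moment of order $-2$. For $\sigma>0$ it reads
$$\mathrm E\,T^{\sigma+\sigma/(1-\sigma)}<\infty.\tag{14}$$
This holds for the normalized generalized gamma process, where $T$ has density proportional to $e^{-\lambda t}f(t)$ with $\lambda>0$. That process has no twin of larger type. By contrast, its limit as $\lambda\to0$, the normalized stable process, has twins of every type by part (ii) with $\theta=0$.

*Proof of Theorem 3.* (i) For a prior of type $\sigma\in[0,1)$ and real $s$, define
$$M_\sigma(s)=\beta\int_{(0,\infty)}\frac{\pi(dx)}{x^2g_x(x)}\int_0^xy^{\beta s+1}e^{-y}g_x(x-y)\,dy\in[0,\infty].$$
With $z=y^\beta$ we can write $M_\sigma(s)=\int z^sN_\sigma(dz)$ for a positive measure $N_\sigma$ on $(0,\infty)$. Since $r_m/m=\beta V_{m+1,m}$, formulas (3) and (5) give, for integers $m\ge2$,
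$$\frac{r_m}m-\frac{r_{m+1}}{m+1}=\beta(\beta m+1)V_{m+2,m}=\frac{M_\sigma(m)}{\Gamma(\beta m+1)}.\tag{15}$$
The one-atom prior does not contribute for these $m$.

Assume (13), so that $\pi(\{0\})=0$ and $N_\sigma\ne0$. Suppose there is a twin of type $\tau\in(\sigma,1)$. Let $\beta'=1-\tau<\beta$, and define $M_\tau$ and $N_\tau$ from that twin. The left side of (15) is the same for both priors. Hence $N_\tau\neq0$ and
$$M_\sigma(m)\,\Gamma(\beta'm+1)=M_\tau(m)\,\Gamma(\beta m+1),\qquad m\ge2.\tag{16}$$

The two sides of (16) are the moments of two positive measures on $(0,\infty)$. These are the image of $N_\sigma(dz)e^{-v}dv$ under $(z,v)\mapsto zv^{\beta'}$ and the image of $N_\tau(dz)e^{-v}dv$ under $(z,v)\mapsto zv^\beta$. After multiplication by the square of the variable, both are finite and have the same moments of all orders. By (15), the common value in (16) is at most $\Gamma(\beta m+1)\Gamma(\beta'm+1)$. Since $\beta+\beta'<2$, Carleman's condition for the Stieltjes moment problem holds, and the two measures coincide.

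Integrating the power $-b=-1/\beta$ against them yields
$$M_\sigma(-b)\,\Gamma(1-\beta'/\beta)=M_\tau(-b)\int_0^\infty v^{-1}e^{-v}\,dv=\infty.$$
Thus $M_\sigma(-b)=\infty$. On the other hand,
$$M_\sigma(-b)=\beta\int x^{-2}J(x)\,\pi(dx),\qquad J(x)=\int_0^x\frac{e^{-y}g_x(x-y)}{g_x(x)}\,dy.$$
For $\sigma=0$ one has $J(x)=1$. For $\sigma>0$, formula (18) below gives
$$J(x)=\frac x{tf(t)}\int_0^tf(s)\,ds.$$
The stable density $f$ is positive, continuous and unimodal on $(0,\infty)$, and is asymptotic to a multiple of $t^{-1-\sigma}$ at infinity. Therefore $J(x)\le Cx(1+t^\sigma)=Cx(1+\sigma x^{\sigma-1})$ for a constant $C$. In both cases (13) gives $M_\sigma(-b)<\infty$, a contradiction.

(ii) If $\theta<\sigma/(1-\sigma)$, the last ratio in (12) is the moment of order $m-1$ of the beta distribution with parameters $1+\theta/\sigma$ and $1+\theta-\theta/\sigma$, both positive. If $\theta=\sigma/(1-\sigma)$, the ratio equals one. In either case $r_m/m$ is completely monotone, so $\sigma^*=1$.

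For the two-parameter process, $T$ has density proportional to $t^{-\theta}f(t)$ (Pitman, 2003). So (14) holds when $\theta>\sigma/(1-\sigma)$, and part (i) applies.

(iii) For $\sigma\ge0$ this follows from (i). Let $\sigma=-a<0$ and let the prior have $K\ge2$ atoms. If it had a twin of larger type, Theorem 1 would give it one of type $-a'$ with $0<a'<a$. Since $u_{K+1}=0$, that twin would have at most $K$ atoms. It would then satisfy
$$u_2\le\frac{(K-1)a'}{Ka'+1}<\frac{(K-1)a}{Ka+1}=u_2,$$
which is impossible. □

## 4 Illustrations

We now compute some twins. For $\sigma<0$ we regard $\pi$ as the distribution of the number $K$ of atoms.

**4.1. The Dirichlet process.** With total mass $\theta$ one has $\alpha_n=\theta/(\theta+n)$ and $r_m=m\theta^m/(\theta)_{m+1}$. Its twins have exactly the types $\tau\le0$. By Lemma 2 in the Appendix, the twin of type $-a$ has
$$\pi(K)=A_K\sum_{j\ge0}(-1)^j\,\frac{(K(a+1))_j}{j!\,a^j}\,\frac{(K+j)\,\theta^{K+j}}{(\theta)_{K+j+1}}.$$
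Theorem 1 guarantees that these alternating sums are nonnegative for all $a,\theta>0$. For $a=\theta=1$ the first four are
$$\frac3e-1,\qquad\frac1{2e},\qquad\frac7{12e},\qquad\frac{25}{48e}.$$

Let the data be i.i.d. from a diffuse $P_0$. By Corollary 1, every twin of finite type is consistent. Under the Dirichlet process, $n$ times the posterior variance of $\tilde p(\varphi)$ tends to $\mathrm{Var}_{P_0}(\varphi)$. Since $\omega_n\to1$, formula (9) shows that under the twin of type $-a$
$$n\,\mathrm{Var}[\tilde p(\varphi)\mid X_{1:n}]\to\frac{\mathrm{Var}_{P_0}(\varphi)}{1+a}\qquad\text{a.s.}$$
The asymptotic posterior variance can thus be reduced by any factor while every posterior mean and every marginal likelihood stays the same.

**4.2. The two-parameter process on the critical curve.** Take the two-parameter process with parameters $h$ and $h/(1-h)$, where $0<h<1$. Its twins are given by (11) with $\mu=\delta_h$.

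For type $-1$ we have $\zeta(h)=h/(1+h)^2$ and $KA_K=4^{K-1}(3/2)_{K-1}/(K-1)!$. This gives the negative binomial law
$$\pi(K)=(1-\eta)^{3/2}\,\frac{(3/2)_{K-1}}{(K-1)!}\,\eta^{K-1},\qquad\eta=\frac{4h}{(1+h)^2}.\tag{17}$$
The choice $h=1/2$ is example (2).

For type $0$ we have $w_0(h)=1/h-1+\log h$. The twin is a mixture of Dirichlet processes whose total mass has density
$$\frac{(1-h)^3}{h^2}\,\frac{(x/h)^xe^{-x/h}}{\Gamma(x)},\qquad x>0.$$
This hyperprior makes the Dirichlet process reproduce, on diffuse data, the predictions and the inconsistency of the two-parameter process.

**4.3. Two inconsistent priors of type $-1$.** Both inconsistent examples of De Blasi, Lijoi and Prünster (2013) have twins of every type.

The prior of Gnedin (2010), with parameter $\gamma\in(0,1)$, has $\alpha_n=(n-\gamma)/(n+\gamma)$. Hence
$$\frac{r_m}m=\frac{2\gamma}{1+\gamma}\cdot\frac{(1-\gamma)_{m-1}}{(2+\gamma)_{m-1}}\cdot\frac1m.$$
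This is a product of completely monotone sequences, so $\sigma^*=1$. The convergence of its posterior to the prior guess at a diffuse $P_0$ is therefore shared by one twin of each finite type.

For geometric mixing, $\pi(K)=(1-\eta)\eta^{K-1}$ with $0<\eta<1$, formula (19) with $a=1$ can be written as
$$r^K_m=2m\binom{K-1}{m-1}\int_0^1s^K(1-s)^{m-1}\,ds.$$
Summing over $K$ gives
$$\frac{r_m}m=\frac{2(1-\eta)}\eta\int_0^1\chi(s)^m\,\frac{ds}{1-s},\qquad\chi(s)=\frac{\eta s(1-s)}{1-\eta s}.$$
So (10) holds, and again $\sigma^*=1$. The upper endpoint of the support of $\mu$ is
$$\max_{0\le s\le1}\chi(s)=\frac{2-\eta-2\sqrt{1-\eta}}\eta.$$
This is the limit $\alpha$ that De Blasi, Lijoi and Prünster obtained from asymptotic expansions of hypergeometric functions. It now has an interpretation: the geometric prior is a twin of a mixture of two-parameter processes, and $\alpha$ is the supremum of their types.

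## 5 Concluding remarks

The predictions of a Gibbs-type prior on samples without ties place an upper bound $\sigma^*$ on its type and say nothing more about it. In particular, these predictions never force the prior to have infinitely many atoms. The resemblance between the asymptotic regimes found for negative and for nonnegative $\sigma$ comes from an exact inclusion that holds at every sample size.

This also bears on the use of discrete priors for diffuse data. Within a family of twins, a hyperprior on the type is never updated by such data. Yet Section 4.1 shows that the type can set the scale of the posterior variance, so that the reported uncertainty depends on a choice that the marginal likelihood cannot assess.

Lemma 1 characterizes the maximal type of any species sampling prior through infinitely many inequalities. We have evaluated it for the two-parameter family, for the class (10) and under condition (13). We do not have a closed form for an arbitrary mixing measure.

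## Appendix

**A.1 Proof of Proposition 1.** We first verify (5). For $\sigma=0$ one has $g_x(s)=s^{x-1}e^{-s}/\Gamma(x)$, and a beta integral reduces (5) to the Dirichlet weights $x^k/(x)_n$. For $\sigma>0$ put $c=(x/\sigma)^{1/\sigma}=x/t$. Then $g_x(s)=e^{x/\sigma-s}c^{-1}f(s/c)$, so
$$\frac{e^{-y}g_x(x-y)}{g_x(x)}=\frac{f(t-y/c)}{f(t)}.\tag{18}$$
Substituting $y=cy'$ in (5) and using $x^{k-n}c^{n-k\sigma}=\sigma^kt^{-n}$ gives (4).

Let $\sigma\in[0,1)$. The process $x\mapsto x-Z_x$ is a Lévy process without positive jumps. Its exponent is $\Psi(\lambda)=\lambda-\psi(\lambda)$, with $\Psi(0)=0$ and $\Psi'(\lambda)=1-(1+\lambda)^{-\beta}>0$ for $\lambda>0$. Its first passage time $H_y$ above $y>0$ satisfies $\mathrm E\,e^{-\Psi(\lambda)H_y}=e^{-\lambda y}$. By Kendall's identity, $H_y$ has density $(y/x)g_x(x-y)$ on $x>y$. See Burridge et al. (2014, Section 2) for both facts.

Take $\lambda=h^{-b}-1$. Then $\Psi(\lambda)=w_\sigma(h)$, because both sides vanish at $h=1$ and have derivative $-b(1-h)h^{-1-b}$. Thus
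$$\int_y^\infty e^{-xw_\sigma(h)}\,\frac yx\,g_x(x-y)\,dx=e^{-\lambda y}.$$
Multiply by $y^{\beta m-1}e^{-y}/\Gamma(\beta m)$ and integrate over $y>0$. The right side becomes $(1+\lambda)^{-\beta m}=h^m$. The left side becomes the integral in (7), since (5) gives
$$r^x_m\,g_x(x)=\beta m\,V^x_{m+1,m}\,g_x(x)=\frac1{x\,\Gamma(\beta m)}\int_0^xy^{\beta m}e^{-y}g_x(x-y)\,dy.$$

Now let $\sigma=-a<0$ and $x=Ka$. For $m\le K$ we have $u_m=a^mK!/\{(K-m)!\,(Ka)_m\}$ and $1-\alpha_m=m(1+a)/(Ka+m)$. Hence
$$r^{Ka}_m=\frac{m(1+a)\,a^m\,K!\,\Gamma(Ka)}{(K-m)!\,\Gamma(Ka+m+1)},\tag{19}$$
and $r_m^{Ka}=0$ for $m>K$. The equation $z=\zeta(h)$ is $h=z(1+h/a)^{a+1}$. By Lagrange inversion, the coefficient of $z^K$ in $h^m$ is
$$\frac mK\binom{K(a+1)}{K-m}a^{m-K}=A_K\,r^{Ka}_m.$$
These coefficients are nonnegative. Moreover $(\log\zeta)'=a(1-h)\rho_\sigma(h)>0$ on $(0,1)$ and $\zeta'(0)=1$, so the inverse of $\zeta$ is analytic at every point of $[0,\zeta(1))$. By Pringsheim's theorem the series converges there, and
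$$\sum_{K\ge1}A_K\,r^{Ka}_m\,\zeta(h)^K=h^m,\qquad0<h<1.\tag{20}$$
The formula for $(\log\zeta)'$ also gives $\zeta(h)=\zeta(1)e^{-aw_\sigma(h)}$, so (20) is (7). □

**A.2 Auxiliary results.**

*Proof of Corollary 1.* The posterior second moment of $\tilde p(\varphi)$ equals $\mathrm E[\varphi(X_{n+1})\varphi(X_{n+2})\mid X_{1:n}]$. Put
$$\epsilon_n=\frac{r_{n+1}}{(n+1)u_n}=\frac{\alpha_n(1-\alpha_{n+1})}{n+1}.$$
Given $n$ distinct observations, the next two are new and distinct with probability $\alpha_n\alpha_{n+1}$. They are new and equal with probability $\epsilon_n$. Each of the $2n$ patterns in which one is new and the other repeats a specified $X_i$ also has probability $\epsilon_n$. With the remaining probability, which is $\omega_n$, both repeat earlier values.

In this last case they equal $(X_i,X_l)$ with probability proportional to $\beta^2$ if $i\ne l$, and to $\beta(\beta+1)$ if $i=l$. The second moment is therefore
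$$\alpha_n\alpha_{n+1}P^*(\varphi)^2+\epsilon_nP^*(\varphi^2)+2n\epsilon_nP^*(\varphi)P_n(\varphi)+\omega_n\Big\{P_n(\varphi)^2+\frac{s_n^2}{1+n\beta}\Big\}.$$
Only the last denominator differs between twins, and their posterior means agree by (1). This proves (9).

Convergence of the posterior to a point mass at $P'$ is equivalent to $\mathrm E[\{\tilde p(\varphi)-P'(\varphi)\}^2\mid X_{1:n}]\to0$ for all bounded continuous $\varphi$. By (9), these expectations differ between the twins by $O(1/n)$. □

**Lemma 2.** *Let a prior of type $-a<0$ have first-tie law $r$. Then*
$$\pi(K)=A_K\sum_{j\ge0}(-1)^j\,\frac{(K(a+1))_j}{j!\,a^j}\,r_{K+j}$$
*whenever the series converges absolutely.*

*Proof.* The numbers $d_j=(-1)^j(K(a+1))_j/(j!\,a^j)$ satisfy $\zeta(h)^K=\sum_jd_jh^{K+j}$. Substitute (20) for each power of $h$ and compare coefficients of $\zeta^L$. This gives
$$A_L\sum_jd_j\,r^{La}_{K+j}=\mathbb 1\{L=K\},$$
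where the sum is finite. Multiply by $\pi(L)/A_L$ and sum over $L$. Absolute convergence justifies exchanging the two sums. □
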